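# Regress-then-Impute: Extracting Near-Optimal Imputations from a Predictor of One Generic Target

Claude

*Autonomous unpublished manuscript*

Crude imputation followed by a flexible learner can be consistent, which suggests that prediction can do without a good imputation model. We give conditions under which the predictor itself must contain one. Suppose that observed entries keep some variance given one another. Suppose also that a black-box predictor is nearly Bayes-optimal for a single target once a small extra fraction of entries is hidden at random.

If the target has a known Gaussian-process component, the dimension $d$ is large, and a constant fraction of each record is observed, then $O(d)$ queries impute a record almost as well as the Bayes rule does from the predictor's input. The features may be categorical or bounded numerical, and the missingness mechanism may depend on them arbitrarily. For binary features under self-masking, an unknown random linear component suffices: at most missing rates, excess prediction risk $\varepsilon$ yields excess imputation risk $O(\varepsilon^{1/5})$. Neither accuracy requirement depends on $d$.

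*Key words:* Missing data imputation; Black-box prediction; Not missing at random; Smoothed analysis.

---

## 1. Introduction

A model deployed on incomplete records must either repair them first or learn to read them as they are. Recent theory favors the second option. As long as the missing entries can be recognized, a flexible learner reaches the Bayes risk whatever values were filled in.

It is tempting to conclude that prediction is the easier problem. A predictor returns one number, whereas an imputation rule returns up to $d$. Moreover, when data are not missing at random (NMAR), the right imputation cannot in general be identified from the incomplete features. We ask whether the work of imputation is really avoided, or only moved into the downstream model.

*Contributions and outline.* Bertsimas et al. (2021) show that consistency hinges on the ability of the downstream model to undo the imputation. We prove that, for generic targets, the model must also be able to redo it almost optimally. We assume that observed entries are not determined by one another, and that the predictor is accurate on slightly more incomplete records than those to be imputed. We assume nothing about how the predictor was built, and we use no data.

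- Theorem 1 covers categorical and bounded numerical features under arbitrary mechanisms, in high dimension and with a constant fraction of entries observed. It requires a known Gaussian-process component in the target.
- Theorem 2 requires only an unknown random additive component. It covers features with $q$ categories and targets with $q-1$ coordinates, under self-masking, at most missing rates.

Section 2 reviews earlier work. Section 3 presents both theorems, together with counterexamples that explain their assumptions. The theorems are proved in the appendices.

*Notation.* We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The $e_a$ are standard basis vectors. A record $z$ without its $j$th entry is $z_{-j}$.

## 2. Motivating literature review

### 2.1. Prediction without good imputation

Josse et al. (2019) prove that constant imputation is consistent for continuous features. Bertsimas et al. (2021) trace such results to de-imputation, and Le Morvan et al. (2021) extend consistency to almost all smooth imputation functions. Zero imputation also costs little in linear models with many strongly correlated features (Ayme et al. 2023). Empirically, better imputation brings diminishing returns (Le Morvan and Varoquaux 2024). These works study the imputation step and leave open what the downstream model has to represent.

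### 2.2. From predictors back to models

For a linear target, the Bayes predictor is one projection of the conditional mean of the features, a fact exploited by Le Morvan et al. (2020). Predictors for $d$ independent linear targets would therefore determine that conditional mean. Our difficulty is to work with one target and an inexact predictor.

The closest observation is in Section 4.3 of Bertsimas et al. (2021); see also Bertsimas et al. (2024). With one feature and a linear target, the ratio of two fitted coefficients equals the mean of the missing values. The linear equation behind this fact also underlies identification by shadow variables (D'Haultfoeuille 2010, Miao and Tchetgen Tchetgen 2016). It is a form of the tower property, which Gögl et al. (2026) use as a training objective. To our knowledge, no earlier result recovers an imputation rule from a single approximately optimal predictor with an error that is uniform in $d$.

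Our question parallels that of Richens et al. (2025), who extract a world model from an agent that performs well on a family of goals. Theorem 1 follows Goldreich and Levin (1989) in recovering a vector from predictions of its random linear forms. The proofs also borrow biased Fourier analysis (O'Donnell 2014), the area-theorem argument of coding theory (Méasson et al. 2008), and smoothed analysis of singular values (Sankar et al. 2006).

## 3. Predictors as imputation models

We encode each feature as a unit vector $X_j\in\mathbb R^q$. Categories are one-hot encoded, and a number $x\in[-1,1]$ becomes $(x,\sqrt{1-x^2})$. Thus $X\in\mathbb R^n$ with $n=qd$ and $|X|^2=d$.

Let $M\in\{0,1\}^d$ be the missingness pattern and $O=\{j:M_j=0\}$. The record $Z$ has $Z_j=X_j$ for $j\in O$ and $Z_j=\mathrm{NA}$ otherwise. The record *at level* $t$, denoted $Z^t$, is obtained by further hiding each entry independently with probability $t$.

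The target is
$$Y=Y_0+\tau G(X),\qquad 0<\tau\le1 .$$
Here $(X,M,Y_0)$ has any fixed law with $\mathbb E|Y_0|^2\le1$. The random function $G$ is drawn once, independently, and then frozen; this is what we mean by a *generic* target. In particular, the mechanism does not depend on $G$. Risks are conditional on $G$, and predictors may depend on $G$ and on the law in any way.

**DEFINITION 1.** The Bayes predictor and the Bayes imputation at level $t$ are
$$f^t(z)=\mathbb E[Y\mid Z^t=z],\qquad \mu^t(z)=\mathbb E[X\mid Z^t=z].$$
The *excess risk* of a predictor $f$ at level $t$ is $\mathbb E|f(Z^t)-f^t(Z^t)|^2$. The *imputation risk* of a randomized rule $\hat\mu$ is $\mathcal L_t(\hat\mu)=d^{-1}\mathbb E|X-\hat\mu(Z^t)|^2$. Its minimum is $V(t)=\mathcal L_t(\mu^t)$.

A predictor is any measurable function of the record. This includes impute-then-regress pipelines, adaptive linear models, and trees that split on missingness.

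### 3.1. Nonlinear targets and arbitrary mechanisms

Let the $J_p$ be independent tensors of order $p$ on $\mathbb R^n$ with independent standard Gaussian entries, and set
$$G(x)=\sum_{p\ge0}\frac{\langle J_p,x^{\otimes p}\rangle}{\sqrt{p!\,d^p}}. \tag{1}$$
This is the Gaussian process with radial kernel $\exp(1-|x-x'|^2/2d)$.

**ASSUMPTION 1.** Whenever $j\in O$, the conditional variance of $X_j$ given $(M,Z_{-j})$, summed over coordinates, is at least $\beta$.

For example, this holds if each value carries an independent recording error of variance at least $\beta$ that does not affect missingness.

---

**Algorithm 1:** Imputation by hiding entries

**Input:** predictor $f$, record $z$ with observed set $O$, tensors $J_p$, parameters $\tau,\delta,L,N$.

1. Expand $P(y)=1-(1-y^2/9)^L=\sum_\ell p_\ell y^\ell$, where $\ell\in\{2,4,\dots,2L\}$. Set $\gamma=\delta(1-\delta)$ and $a_\ell=\tau^{-1}p_\ell\sqrt{(\ell+1)!\,d^{\ell+1}}$.
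2. Draw independent Bernoulli$(\delta)$ bits $b_1,\dots,b_d$. Obtain $z'$ from $z$ by hiding the entries with $b_k=1$.
3. For $k\in O$, let $\xi_k\in\mathbb R^n$ equal $(\delta-b_k)z_k/(\gamma d)$ on block $k$ and zero elsewhere. Viewing $J_{\ell+1}$ as an $n\times n^\ell$ matrix, compute
$$Q_\ell=\sum_{k_1,\dots,k_\ell\in O\text{ distinct}}\xi_{k_1}\otimes\dots\otimes\xi_{k_\ell},\qquad \psi=\sum_\ell a_\ell J_{\ell+1}Q_\ell .$$
4. Let $u$ be the average of $f(z')\psi$ over $N$ independent runs of steps 2–3.

**Result:** $\hat\mu(z)$, obtained by projecting each block of $u$ onto the unit ball.

---

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $\alpha,\beta\in(0,1]$ and $\delta\in(0,1/2]$, and set*
$$L=\lceil144\beta^{-4}\log(8/\alpha^2)\rceil,\qquad \Lambda=\tau^{-2}(qL/\delta)^{CL}.$$
*Suppose that Assumption 1 holds, that $G$ is given by (1), and that $d\ge\Lambda$ and $N\ge\Lambda d$. With probability at least $1-\alpha$ over $G$, for every predictor with excess risk at most $1/\Lambda$ at level $\delta$, Algorithm 1 satisfies*
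$$\mathcal L_0(\hat\mu)\le V(\delta)+\alpha+4\,\mathbb P(|O|<\beta d).$$

The proof is in Appendix A. The idea is that each set of $\ell$ observed entries selects its own slice of $J_{\ell+1}$. The joint effect of hiding those entries is then a fresh random linear measurement of the missing values, so one target supplies far more than $d$ measurements. These measurements carry an unknown weight, which under NMAR can be correlated with the missing values. The polynomial $P$ flattens that weight to one.

**REMARK 1.** The benchmark $V(\delta)$ is the best imputation risk attainable from the records on which the predictor is accurate. For special laws it can be much larger than $V(0)$. However, $V$ is nondecreasing with values in $[0,1]$, so such jumps are rare. For $s$ uniform on $[0,1/2]$,
$$\mathbb E[V(s+\delta)-V(s)]\le2\delta. \tag{2}$$

### 3.2. Additive targets and self-masking

Theorem 1 relies on interactions in the target and on knowing them. For categorical features under self-masking, we can remove both requirements. Let $X_j\in\{e_1,\dots,e_q\}$ and
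$$G(x)=d^{-1/2}\sum_{j=1}^dW_jx_j, \tag{3}$$
where the $W_j$ are independent $(q-1)\times q$ standard Gaussian matrices. For binary features, this is a scalar linear model with random coefficients.

**ASSUMPTION 2.** Given $(X,Y_0)$, the $M_j$ are independent and the law of $M_j$ depends only on $X_j$. Moreover, $\mathbb P(X_j=e_a,\,M_j=0\mid X_{-j})\ge\beta>0$ for all $j$ and $a$.

---

**Algorithm 2:** Imputation by indifference

**Input:** predictor $f$, record $z$, parameters $\delta,N$.

1. Draw $N$ records $z'$, each by hiding the entries of $z$ independently with probability $\delta$.
2. For each missing $j$, let column $a$ of the matrix $\hat A_j$ be the average of $f(z'_{-j},e_a)-f(z'_{-j},\mathrm{NA})$.
3. Let $\hat\mu_j$ minimize $|\hat A_j\pi|$ over probability vectors $\pi$, with a fixed rule for ties.

**Result:** $\hat\mu(z)$, with observed entries unchanged.

---

The columns of $\hat A_j$ are feature attributions of the kind used in removal-based explanations (Covert et al. 2021). The algorithm looks for the distribution under which the mean attribution vanishes. It knows nothing about the target or the mechanism.

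**THEOREM 2.** *Suppose that Assumption 2 holds and that $G$ is given by (3). Let $\varepsilon\in(0,1/8]$, $\delta=\varepsilon^{2/5}$ and $N\ge\max(d,1/\varepsilon)$. Draw $s$ uniformly from $[0,1/2]$, independently of $G$, and set $t=s+\delta-s\delta$. For any $\alpha\in(0,1]$, with probability at least $1-\alpha$ over $(s,G)$, for every predictor with excess risk at most $\varepsilon$ at level $t$, Algorithm 2 satisfies*
$$\mathcal L_s(\hat\mu)\le V(s)+\frac{C_q\,\varepsilon^{1/5}}{\alpha\tau\sqrt\beta},$$
*where $C_q$ depends only on $q$.*

The proof is in Appendix B. A typical feature moves the prediction by about $d^{-1/2}$, so its effect is swamped by an error of constant size. Averaging over hidden entries resolves this. By Bessel's inequality, the $d$ averaged attributions share a single error budget.

**EXAMPLE 1.** Take features $x_j\in\{0,1\}$ and the model with an adaptive intercept of Bertsimas et al. (2021),
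$$f=c_0+\sum_j\big(w_j(1-m_j)x_j+c_jm_j\big).$$
When $w_j\neq0$, Algorithm 2 returns their implied imputation $c_j/w_j$, clipped to $[0,1]$. In the setting of Theorem 2, this model can therefore be nearly optimal for prediction only if constant imputation is nearly optimal for imputation.

### 3.3. Limits of extraction

An *extractor* is any randomized imputation rule that sees the record, $G$, and all values of $f$. Below, $Y_0=0$ and $\tau=1$. Imputation takes place at level $s$ and prediction at level $t$, for any $s\le t<1$.

**PROPOSITION 1.** *In each case below, there are a random data law, independent of $G$, and a predictor for which every extractor has the stated excess imputation risk $\mathcal L_s-V(s)$. Risks are averaged over the law and $G$, and $c,c_q>0$ are constants.*

*(a) If $\beta=0$ is allowed, then for $q=2$ and either (1) or (3), the excess is at least $1/4-o(1)$ as $d\to\infty$, although the predictor has excess risk at most any fixed $\varepsilon>0$.*

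*(b) Under Assumption 2 with $q\ge3$, if the $W_j$ in (3) have only $q-2$ rows, the excess is at least $c_q$ for the Bayes predictor.*

*(c) For (3) with $q=2$ and $d$ even, if the first condition of Assumption 2 is dropped, the excess is at least $c$ for the Bayes predictor.*

*(d) For (3) with $q=2$, under Assumption 2, the excess is at least $c\,\varepsilon^{1/3}$ for a predictor with excess risk at most $\varepsilon\le1$.*

*Proof.* Except in (c), entries are missing independently with probability $1/2$.

(a) Let $X$ be a constant vector, chosen uniformly, so that $V=0$. Given the law and $G$, the target is constant. Let $f$ be its quantization to $k=k(\varepsilon)$ values. Given $G$ and the record, the missing entries correspond to independent uniform signs $\sigma_j$. Bessel's inequality, applied to the indicator of each value of $f$, gives $\sum_j\mathbb E(\mathbb E[\sigma_j\mid f])^2\le k$. The imputation risk is thus at least $1/4-k/(2d)$.

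(b) Let the features be independent with laws $\mathbf 1/q+v_j/(2q)$, where the $v_j$ are independent uniform unit vectors orthogonal to $\mathbf 1$. The Bayes predictor depends on $v_j$ only through $W_jv_j$, and $W_j$ annihilates some unit vector orthogonal to $\mathbf 1$. When entry $j$ is missing, the extractor has no information on the sign of the component of $v_j$ along that vector. This component has mean square $1/(q-1)$.

(c) Split the features into independent pairs. With probability $1/2$, a pair is observed and uniform. Otherwise both entries are missing and are independent Bernoulli variables with mean vector $(1/2,1/2)+v/4$. Here $v$ is uniform on the unit circle and is drawn separately for each pair. The law of the record does not depend on $v$, and the Bayes predictor depends on only one projection of $v$. We conclude as in (b).

(d) Let the features be independent with means $1/2\pm1/4$ and uniform random signs. Their slopes are $w_j/\sqrt d$ with $w_j\sim\mathcal N(0,2)$. In the Bayes predictor, replace the mean of feature $j$ by $1/2$ whenever $|w_j|\le\varepsilon^{1/3}$. The expected excess risk is at most $\mathbb E[w_j^2\,\mathbb 1(|w_j|\le\varepsilon^{1/3})]/16\le\varepsilon$. These features make up a fraction of order $\varepsilon^{1/3}$, and each costs at least $1/8$ when missing. $\square$

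### 3.4. Implications for research and practice

Under their respective assumptions, the theorems have three consequences.

1. **Simple imputation relocates the work of imputation.** The rule in Theorem 2 is specified by the predictor alone. Any lower bound on the storage needed for near-optimal imputation thus applies to near-optimal prediction.
2. **Under NMAR, a predictor can know more than any unsupervised imputation method.** In the example of Proposition 1(c), the incomplete features say nothing about $v$. Yet Assumption 1 holds, so Theorem 1 applies as soon as the target is of the form (1).
3. **Releasing a predictor can disclose withheld attributes.** Query access yields nearly the best guess of the missing entries, including the information carried by the decision to withhold them.

## 4. Conclusion

We have shown that, for generic targets and features with residual variance, a predictor that is nearly optimal under slightly increased missingness contains a nearly optimal imputation rule. The accuracy this requires does not grow with the dimension.

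Several questions remain open. We do not know whether the extra missingness is necessary. The constant $\Lambda$ is far too large for Theorem 1 to serve as a practical guarantee. Finally, a gap remains between the exponent $1/5$ in Theorem 2 and the exponent $1/3$ in Proposition 1(d).

## Appendix A: Proof of Theorem 1

*Proof.* We write $K$ for any quantity bounded by $\tau^{-1}(qL/\delta)^{cL}$, with $c$ an absolute constant. Its value may change from line to line. Note that $\beta^{-4}\le L$.

For a fixed record $Z$, let $\mathbb E_b$ average over the bits $b$, and let $Z'$ be the record after hiding. Put
$$\|F\|_b=(\mathbb E_b|F|^2)^{1/2},\qquad U[F]=\mathbb E_b[F\psi].$$
Predictors are always evaluated at $Z'$. With $h=f-f^\delta$, $\bar\mu=\mathbb E_b\,\mu^\delta(Z')$ and $\bar u=\mathbb E_G\,U[f^\delta]$, we have
$$u-\bar\mu=U[h]+(U[f^\delta]-\bar u)+(\bar u-\bar\mu)+(u-U[f]).$$
We bound these four terms in turn.

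The functions $\prod_{k\in S}(\delta-b_k)/\sqrt\gamma$ are orthonormal as $S$ varies. So are the tensor products of observed entries indexed by different ordered tuples. For any $F(b)$ with values in a Hilbert space, Bessel's inequality therefore gives $|\mathbb E_b[F\otimes Q_\ell]|^2\le\ell!\,(\gamma d^2)^{-\ell}\|F\|_b^2$. Hence
$$|a_\ell|\,\big|\mathbb E_b[F\otimes Q_\ell]\big|\le K d^{(1-\ell)/2}\|F\|_b. \tag{4}$$

**Step 1: The error of the predictor.** By (4), $|U[h]|\le\sqrt d\,F_1\|h\|_b$, where
$$F_1=K\sum_\ell d^{-\ell/2}\|J_{\ell+1}\|.$$
An $n_1\times n_2$ standard Gaussian matrix has expected operator norm at most $\sqrt{n_1}+\sqrt{n_2}$ (Davidson and Szarek 2001). Thus $\mathbb E\|J_{\ell+1}\|\le2(qd)^{\ell/2}$ and $\mathbb E_GF_1\le K$. Averaging over $Z$, we get
$$\mathbb E|U[h]|/\sqrt d\le F_1\Lambda^{-1/2}.$$

**Step 2: Fluctuations due to $G$.** Let $\phi(x)=\bigoplus_p(p!\,d^p)^{-1/2}x^{\otimes p}$, so that $|\phi(X)|^2=\exp(1)$. Let $J$ collect the entries of all the $J_p$. Then
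$$f^\delta(Z')=f_0+\tau\langle J,\Phi\rangle,\qquad f_0=\mathbb E[Y_0\mid Z'],\qquad \Phi=\mathbb E[\phi(X)\mid Z'].$$
Coordinate $i$ of $\psi$ is $\langle J,\Psi_i\rangle$, where $\Psi_i=\bigoplus_\ell a_\ell\,e_i\otimes Q_\ell$. None of $f_0,\Phi,\Psi_i$ depends on $J$.

Coordinate $i$ of $U[f^\delta]$ is therefore a linear form plus a quadratic form of finite rank in $J$. The two forms are uncorrelated, so its variance is at most
$$|\mathbb E_b[f_0\Psi_i]|^2+2\tau^2|\mathbb E_b[\Phi\otimes\Psi_i]|^2\le K^2d^{-1}(\|f_0\|_b^2+1).$$
Here we used (4) and $\ell\ge2$. Summing over the $qd$ coordinates and averaging over $Z$ yields
$$\mathbb E_G\,\mathbb E|U[f^\delta]-\bar u|/\sqrt d\le Kd^{-1/2}.$$

**Step 3: The mean.** Using an independent random seed, draw $X'$ from the conditional law of $X$ given $Z'$. Then $\bar\mu=\mathbb E[X'\mid Z]$. Since $\bar u_i=\tau\,\mathbb E_b\langle\Phi,\Psi_i\rangle$,
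$$\bar u=\mathbb E\Big[X'\sum_\ell p_\ell\langle Q_\ell,X'^{\otimes\ell}\rangle\,\Big|\,Z\Big].$$
Let $y_k=\langle\xi_k,X'\rangle$ and $\Xi=\sum_{k\in O}y_k$, and note that $|y_k|\le1/(\delta d)$. The quantities $\Xi^\ell$ and $\langle Q_\ell,X'^{\otimes\ell}\rangle$ differ only by tuples with a repeated index. Their difference is thus at most
$$\binom{\ell}{2}\Big(\sum_k y_k^2\Big)\Big(\sum_k|y_k|\Big)^{\ell-2}\le\frac Kd.$$
As $|X'|=\sqrt d$, it follows that
$$|\bar u-\bar\mu|/\sqrt d\le\mathbb E\big[\,|1-\Xi^2/9|^L\,\big|\,Z\big]+K/d. \tag{5}$$

We now locate $\Xi$. Let $D=\{k\in O:b_k=1\}$ and $\zeta_k=1-\langle X_k,X'_k\rangle\in[0,2]$. Put $N_0=(\gamma d)^{-1}\sum_{k\in O}(\delta-b_k)$, so that $\mathbb EN_0^2\le2/(\delta d)$. Since $X'_k=X_k$ on $O\setminus D$,
$$\Xi=N_0+\frac1{\delta d}\sum_{k\in D}\zeta_k,\qquad \frac{|D|}{\delta d}=\frac{|O|}d-(1-\delta)N_0 .$$

For $k\in D$, the vector $X'$ is determined by $M$, $b$, $Z_{-k}$ and the seed. Given these variables, the mean of $X_k$ has norm at most $\sqrt{1-\beta}$ by Assumption 1. So $\zeta_k$ has conditional mean at least $\beta/2$.

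Condition on $M$, $b$, $Z'$ and the seed, and reveal the entries in $D$ one at a time. We obtain
$$\frac1{\delta d}\sum_{k\in D}\zeta_k\ge\frac{\beta|D|}{2\delta d}+N_1,$$
where $\delta d\,N_1$ is a sum of $|D|$ martingale differences, each of variance at most one. Hence $\mathbb EN_1^2\le1/(\delta d)$.

If $|O|\ge\beta d$ and $|N_0|,|N_1|\le\beta^2/10$, these relations give $\beta^2/4\le\Xi\le3$. In that case
$$|1-\Xi^2/9|^L\le\exp(-L\beta^4/144)\le\alpha^2/8.$$
By Chebyshev's inequality, the bounds on $N_0$ and $N_1$ fail with probability at most $300/(\beta^4\delta d)$. In all cases $|\Xi|\le1/\delta$, so $|1-\Xi^2/9|^L\le\delta^{-2L}$. With $\mathcal E=\{|O|\ge\beta d\}$, inequality (5) gives
$$\mathbb E[\mathbb 1_{\mathcal E}|\bar u-\bar\mu|]/\sqrt d\le\alpha^2/8+K/d.$$

**Step 4: Sampling.** Given $Z$ and $G$, we have $\mathbb E|u-U[f]|^2\le N^{-1}\max_b|\psi|^2\,\|f\|_b^2$. Since the excess risk of $f$ is at most one, the Cauchy–Schwarz inequality gives $\mathbb E|u-U[f]|/\sqrt d\le F_2$, where
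$$F_2=(dN)^{-1/2}\big(\mathbb E\max_b|\psi|^2\big)^{1/2}\big((\mathbb EY^2)^{1/2}+1\big).$$

For fixed $Z$ and $b$, the coordinates of $\psi$ are independent centered Gaussians. Their variance is $\sum_\ell a_\ell^2|Q_\ell|^2\le K^2d$, because $|Q_\ell|^2\le(\delta^2d)^{-\ell}$. Since $\mathbb E\exp(\chi^2_n/4)=2^{n/2}$, a maximum of $2^d$ variables with law $\chi^2_n$ has mean at most $5n$. Therefore $\mathbb E_G\,\mathbb E\max_b|\psi|^2\le K^2d^2$. As $\mathbb E_G\,\mathbb EY^2\le4$, we get $\mathbb E_GF_2\le K\sqrt{d/N}$.

**Step 5: Conclusion.** Steps 1–4 bound $\mathbb E[\mathbb 1_{\mathcal E}|u-\bar\mu|]/\sqrt d$ by a quantity $F(G)$ that does not depend on $f$, with
$$\mathbb E_GF\le\alpha^2/8+K\Lambda^{-1/2}.$$
Since $\alpha^2/8\ge\exp(-L)$, the right side is at most $\alpha^2/4$ once $C$ is large enough. By Markov's inequality, $F\le\alpha/4$ with probability at least $1-\alpha$.

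The blocks of $X$, $\hat\mu$ and $\bar\mu$ lie in the unit ball, and projection is a contraction. Therefore
$$|X-\hat\mu|^2\le|X-\bar\mu|^2+4\sqrt d\,|u-\bar\mu|.$$
We use this bound on $\mathcal E$, and the bound $|X-\hat\mu|^2\le4d$ elsewhere. Finally, $b$ is independent of $(X,Z)$, so Jensen's inequality gives $\mathbb E|X-\bar\mu|^2\le d\,V(\delta)$. $\square$

## Appendix B: Proof of Theorem 2

*Proof.* We obtain $Z^t$ from $Z^s$ by hiding entries with independent Bernoulli$(\delta)$ bits $b_j$. Note that $\delta\le t\le3/4$. Constants $C_q$ may change from line to line. By Assumption 2, at any level $r$,
$$\mathbb P(Z_j^r=e_a\mid Z^r_{-j})\ge(1-r)\beta. \tag{6}$$
In particular, every record has positive probability when $0<r<1$.

For a function $F$ of the record, let $D_j[F]$ be the matrix with columns $F(Z^t_{-j},e_a)-F(Z^t_{-j},\mathrm{NA})$. Set $D_j=D_j[f^t]$ and $A_j=\mathbb E[D_j\mid Z^s]$. The matrices $A_j$ and $\hat A_j$ do not involve entry $j$, so we may define them for every $j$.

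**Step 1: The slope of the Bayes risk.** Let $R(t)=\mathbb E|Y-f^t(Z^t)|^2$. Since $Z^{t+\eta}$ is a garbling of $Z^t$,
$$R(t+\eta)-R(t)=\mathbb E|f^t(Z^t)-f^{t+\eta}(Z^{t+\eta})|^2.$$
In this step, each observed entry is hidden with probability $\eta/(1-t)$. Also, $f^t(z)$ is a smooth function of $t\in(0,1)$. Letting $\eta\to0$ and using (6), we find
$$R'(t)=\frac1{1-t}\sum_j\mathbb E\big[\mathbb 1(Z^t_j\ne\mathrm{NA})\,|D_jX_j|^2\big]\ge\beta\sum_j\mathbb E|D_j|^2. \tag{7}$$
The density of $t$ is at most $4$, and $\mathbb E_G\,\mathbb E|Y|^2\le q$. Hence
$$\mathbb E_{s,G}\,R'(t)\le4q. \tag{8}$$

**Step 2: Accuracy of the attributions.** Let $h=f-f^t$, $H_j=\mathbb E[D_j[h]\mid Z^s]$ and $\gamma=\delta(1-\delta)$. If $j$ is observed in $Z^s$, then
$$\mathbb E[h(Z^t)(\delta-b_j)\mid Z^s]=\gamma H_jX_j.$$
Bessel's inequality gives
$$\gamma\sum_{j:Z^s_j\ne\mathrm{NA}}|H_jX_j|^2\le\mathbb E\big[|h(Z^t)|^2\mid Z^s\big].$$
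Since $H_j$ depends only on $Z^s_{-j}$, taking expectations and applying (6) yields $\sum_j\mathbb E|H_j|^2\le4\varepsilon/(\beta\delta)$.

Given $Z^s$, the matrix $\hat A_j$ has mean $A_j+H_j$. Its expected variance is at most $\frac2N\big(\mathbb E|D_j|^2+\mathbb E|D_j[h]|^2\big)$. By (6) and the bound $\mathbb P(Z^t_j=\mathrm{NA}\mid Z^t_{-j})\ge\delta$,
$$\mathbb E|D_j[h]|^2\le8\varepsilon/\beta+2q\varepsilon/\delta.$$
Using (7) and $N\ge\max(d,1/\varepsilon)$, we conclude that
$$\sum_j\mathbb E|\hat A_j-A_j|^2\le\frac{C_q\,\varepsilon\,(1+R'(t))}{\beta\delta}. \tag{9}$$

**Step 3: An approximate linear equation.** Fix $Z^s$ and an entry $j$ that is missing in it. Let
$$\pi=\mu^t_j(Z^t),\qquad \bar\pi=\mathbb E[\pi\mid Z^s],\qquad v_j=\mathbb E\big[|\pi-\mu^s_j(Z^s)|^2\mid Z^s\big].$$
Both $|\bar\pi-\mu^s_j(Z^s)|^2$ and $\mathbb E[|\pi-\bar\pi|^2\mid Z^s]$ are at most $v_j$. Write $\sum'$ for a sum over the entries missing in $Z^s$. Since $Z^t$ is a garbling of $Z^s$,
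$$d^{-1}\,\mathbb E\,{\textstyle\sum'}v_j\le V(t)-V(s). \tag{10}$$

Given $X_j$, the event $\{Z^t_j=\mathrm{NA}\}$ is independent of $(Y,Z^t_{-j})$. Therefore
$$f^t(Z^t_{-j},\mathrm{NA})=\sum_a\pi_af^t(Z^t_{-j},e_a),$$
that is, $D_j\pi=0$. It follows that
$$B_j:=|A_j\bar\pi|=\big|\mathbb E[D_j(\bar\pi-\pi)\mid Z^s]\big|\le\big(v_j\,\mathbb E[|D_j|^2\mid Z^s]\big)^{1/2}. \tag{11}$$

Let $\sigma_j$ be the least singular value of $A_j$ restricted to $\mathbf 1^\perp$. Since $|\hat A_j\hat\mu_j|\le|\hat A_j\bar\pi|$, the triangle inequality gives
$$\sigma_j|\hat\mu_j-\bar\pi|\le2B_j+4|\hat A_j-A_j|.$$
Also $|\hat\mu_j-\bar\pi|^2\le2$. For every $\kappa>0$, we deduce that
$$|\hat\mu_j-\bar\pi|^2\le8\min\Big(1,\frac{B_j^2}{\sigma_j^2}\Big)+2\cdot\mathbb 1\Big(\sigma_j\le\frac{\kappa\tau}{\sqrt d}\Big)+\frac{32d}{\kappa^2\tau^2}|\hat A_j-A_j|^2. \tag{12}$$

**Step 4: Genericity.** We have $f^t=\mathbb E[Y_0\mid Z^t]+\tau d^{-1/2}\sum_kW_k\mu^t_k$, and $\mu^t$ does not depend on $G$. Thus
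$$A_j=\tau d^{-1/2}W_j(I-\bar\pi\mathbf 1^\top)+\Gamma_j,$$
where $\Gamma_j$ does not depend on $W_j$. This has two consequences. First, $B_j=|\Gamma_j\bar\pi|$ does not depend on $W_j$. Second, in an orthonormal basis of $\mathbf 1^\perp$, the restriction of $\sqrt d\,A_j/\tau$ is a shifted standard Gaussian matrix of size $(q-1)\times(q-1)$.

The least singular value of such a matrix is at least $(q-1)^{-1/2}$ times the smallest distance from a row to the span of the other rows. Given the other rows, that distance is at least the absolute value of a Gaussian variable of variance one. A union bound gives
$$\mathbb P_{W_j}(\sigma_j\le\kappa\tau/\sqrt d)\le q^{3/2}\kappa.$$
Consequently,
$$\mathbb E_{W_j}\min(1,B_j^2/\sigma_j^2)=\int_0^1\mathbb P_{W_j}(\sigma_j\le B_j/\sqrt y)\,dy\le2q^{3/2}\sqrt d\,B_j/\tau.$$

Now apply the Cauchy–Schwarz inequality to (11). Using (7) and (8) for one factor, and (10) and (2) for the other, we obtain
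$$\mathbb E_{s,G}\,\frac1d\,\mathbb E\,{\textstyle\sum'}\min\Big(1,\frac{B_j^2}{\sigma_j^2}\Big)\le\frac{2q^{3/2}}\tau\Big(\frac{4q}\beta\Big)^{1/2}(2\delta)^{1/2}.$$

**Step 5: Conclusion.** The algorithm uses only $Z^s$ and independent randomness, so
$$\mathcal L_s(\hat\mu)-V(s)=\frac1d\,\mathbb E\,{\textstyle\sum'}|\hat\mu_j-\mu^s_j(Z^s)|^2\le\frac2d\,\mathbb E\,{\textstyle\sum'}\big(v_j+|\hat\mu_j-\bar\pi|^2\big).$$
By (9), (10) and (12), the right side is at most a quantity $F(s,G)$ that does not depend on $f$. By (2), (8) and Step 4,
$$\mathbb E_{s,G}F\le C_q\Big(\delta+\frac{\sqrt\delta}{\tau\sqrt\beta}+\kappa+\frac{\varepsilon}{\beta\delta\kappa^2\tau^2}\Big).$$
With $\delta=\varepsilon^{2/5}$ and $\kappa=\varepsilon^{1/5}/(\tau\sqrt\beta)$, each of the four terms is at most $\varepsilon^{1/5}/(\tau\sqrt\beta)$. Markov's inequality completes the proof. $\square$
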